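\documentclass{svproc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\mainmatter
\title{Prototype-based classifiers under drifting class bias: Speed limits in the two-cluster model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Speed limits for LVQ under drifting class bias}
\institute{}
\maketitle

\begin{abstract}
We determine how fast Learning Vector Quantization (LVQ) can follow a changing class bias in a standard model: two prototypes, two spherical Gaussian clusters of equal variance in $N$ dimensions, and class weights bounded away from zero. Let $Q$, between a large constant and $N$, bound the squared norms of the prototypes. For winner-takes-all training without weight decay, the accumulated excess over the Bayes error is at least a constant times the summed squared increments of the class weight, at any lag up to $N/Q$. This holds for every drift and every modulation function. An explicit scheme attains the bound up to a constant factor, boundary effects and estimation terms. For linear, sudden and sinusoidal drift, neither weight decay nor independent additive noise changes the optimal order. If the bias oscillates with period $TN$ and $N\to\infty$, the optimal mean excess error of winner-takes-all training is of order $\min\{1,(QT)^{-2}\}$. Schemes that move both prototypes can reach the Bayes error if $QT$ is large, but none gets below a constant excess if $QT$ is small.
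\keywords{LVQ, concept drift, weight decay, lower bounds}
\end{abstract}

\section{Introduction}

A classifier that is trained from a data stream often faces class frequencies which change over time. This is a very simple kind of \textit{concept drift}. For two Gaussian clusters of equal variance, it leaves the orientation of the optimal decision boundary intact and shifts only its threshold. The new threshold can be found by counting labels, whatever the input dimension.

Learning Vector Quantization (LVQ) \cite{kohonen} has no separate threshold parameter. It shifts the boundary by displacing prototypes towards or away from high-dimensional examples. Biehl, Abadi, G\"opfert and Hammer \cite{source} studied this process by extending the statistical physics theory of LVQ \cite{jmlr} to time-dependent class weights, see also \cite{straat}. From numerically integrated learning curves for a linear, a sudden and a periodic change, they concluded that LVQ1 follows the drift to some extent and that \textit{weight decay} does not make it react faster. They proposed to examine other learning rates and other ways of forgetting, in particular additive noise.

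Limits for a whole family of on-line rules are known in a different situation. Kinouchi and Caticha \cite{kinouchi} and Vicente et al.\ \cite{vicente} optimized the modulation function of a perceptron whose teacher vector moves. There, the difficulty is that new information about $N$ coordinates has to be acquired continually. Optimal control of order parameters yields good schedules for given algorithms \cite{mignacco}. Regret bounds for on-line label shift \cite{baby} quantify the cost of estimating the class weights, and practical methods insert such estimates directly into the decision rule \cite{callies}. The speed limits in \cite{seroussi,kobayashi} concern entropy production and information flow in gradient-based training. To our knowledge, no lower bound has been given for the tracking of a class bias by general LVQ updates.

Here we ask how much any change of the training scheme can gain in the model of \cite{source}, with two prototypes and equal cluster variances. The answer depends on a bound $Q$ for the squared prototype norms, which we take between a large constant and $N$. The relevant reaction time is $N/Q$ examples. For winner-takes-all schemes without weight decay we find the optimal excess error for each individual drift, up to constant factors and boundary effects (Theorems \ref{lower} and \ref{upper}). In the three scenarios of \cite{source}, the same order remains optimal when weight decay is allowed. Joint updates of both prototypes remove the cost of slow drift, but cannot follow oscillations with a period much shorter than $N/Q$ (Theorems \ref{all} and \ref{joint}).

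The lower bounds concern the stochastic process at finite $N$. They hold even if the learner knows the cluster centers and the entire future of the drift, so the obstacle is the form of the update itself.

\section{Models and Methods}

We first specify the data and the admissible training schemes. We then derive five properties which these schemes share, and finally introduce two measures of drift.

\subsection{Learning Vector Quantization}

\subsubsection{The data}\ \\
Examples $(\vec\xi^\mu,\sigma^\mu)$ are independent. The label is $\sigma^\mu=+1$ with probability $p^\mu$ and $-1$ otherwise. Given the label $\sigma$, the input has the distribution ${\cal N}(\lambda\vec B_\sigma,vI_N)$, with orthonormal $\vec B_\pm$ and $\lambda,v>0$. The drift is an arbitrary deterministic sequence $p^\mu\in[p_0,1-p_0]$, where $0<p_0<1/2$. The Bayes classifier assigns the label $+1$ if $\vec e\cdot\vec\xi>\theta_*^\mu$, where
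\begin{equation}\label{bayes}
\vec e=\frac{\vec B_+-\vec B_-}{\sqrt2},\qquad
\theta_*^\mu=\frac{v}{\sqrt2\,\lambda}\ln\frac{1-p^\mu}{p^\mu}.
\end{equation}
Let $\bar\theta$ be the largest possible value of $|\theta_*^\mu|$.

Positive constants $c,C$ may change from line to line and depend only on $\lambda,v,p_0$. The same applies to the constants implied by $O(\cdot)$ and $\asymp$. Throughout,
\[
Q_0\le Q\le N,\qquad \tau=\lfloor N/Q\rfloor,\qquad M=\lfloor N/200\rfloor,\qquad P\ge N,
\]
where $Q_0\ge400$ is a sufficiently large constant and $P$ is the time horizon. In particular, $1\le\tau\le M$.

\subsubsection{Nearest Prototype Classifier}\ \\
For two prototypes $\vec w_\pm$ we set
\[
\vec u=\vec w_+-\vec w_-,\quad \vec m=(\vec w_++\vec w_-)/2,\quad
\vec n=\vec u/|\vec u|,\quad \theta=\vec n\cdot\vec m .
\]
The prototype $\vec w_+$ is the \textit{winner}, i.e.\ the closer one, if $\vec n\cdot\vec\xi>\theta$. Ties go to a fixed class. As in \cite{source}, $\epsilon^\mu_{track}$ is the error under the current class weights. We study the accumulated excess error
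\[
\cR(P)=\sum_{\mu=0}^{P-1}\left(\epsilon^\mu_{track}-\epsilon^\mu_{Bayes}\right).
\]

\subsubsection{Training schemes}\ \\
An \textit{LVQ scheme} is any process of the form
\begin{equation}\label{update}
\vec w_S^\mu=g^\mu\left[\vec w_S^{\mu-1}+s_S^\mu\,(\vec\xi^\mu-\vec w_S^{\mu-1})\right]+\zeta_S^\mu\,\vec\nu_S^\mu,\qquad S=\pm1 .
\end{equation}
Here $s_S^\mu\in\mathbb R$ is a step size and $g^\mu\in(0,1]$ is a weight decay factor common to both prototypes. The $\vec\nu_S^\mu\sim{\cal N}(0,vI_N)$ are fresh, independent noise vectors with amplitudes $\zeta_S^\mu\in\mathbb R$. The update of \cite{source}, with modulation function $f_S$, learning rate $\eta$ and decay $\gamma$, is the case $g=1-\gamma/N$, $s_S=\eta f_S/(gN)$, $\zeta_S=0$.

The coefficients may depend on all examples and noise vectors up to and including step $\mu$, on $\vec B_\pm$, on the whole drift and on independent randomness. The initial prototypes are arbitrary, but independent of later examples and noise. Granting a modulation function such unavailable information follows \cite{kinouchi,vicente}.

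A scheme is \textit{winner-takes-all} (WTA) if only the winner has $s_S^\mu\ne0$. Our lower bounds use only that $s_+^\mu s_-^\mu=0$. A scheme is \textit{$Q$-bounded} if $|\vec w_\pm^\mu|^2\le Q$ at all times.

\subsection{The dynamics of LVQ}

A step along an example moves a prototype mostly in irrelevant directions. We will show that a shift of the threshold deposits a definite amount of such noise, and that WTA training normally retains it for a number of steps of order $N$.

\medskip\noindent
{\bf (I) Excess error.} Define
\[
\ell^\mu=\min\{1,\ |\vec n^\mu-\vec e|^2+(\theta^\mu-\theta_*^\mu)^2\},
\]
with $\ell^\mu=1$ if $\vec u^\mu=0$.

\begin{lemma}\label{loss}
$\epsilon^\mu_{track}-\epsilon^\mu_{Bayes}\asymp\ell^\mu$.
\end{lemma}

\begin{proof}
Put $\lambda'=\lambda/\sqrt2$, $x=\vec n\cdot\vec e$ and $y=\theta-\lambda\,\vec n\cdot(\vec B_++\vec B_-)/2$. Then $1-x=|\vec n-\vec e|^2/2$ and $|y-\theta|\le\lambda'|\vec n-\vec e|$. Hence $\ell\asymp\min\{1,1-x+(y-\theta_*)^2\}$. With the normal distribution function $\Phi$, the error is
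\[
F(x,y)=p\,\Phi\Big(\frac{y-\lambda'x}{\sqrt v}\Big)+(1-p)\,\Phi\Big(\frac{-y-\lambda'x}{\sqrt v}\Big).
\]
It decreases in $x$, and
\[
\partial_yF(1,y)=\frac{1-p}{\sqrt v}\,\Phi'\Big(\frac{y+\lambda'}{\sqrt v}\Big)\left(\exp[2\lambda'(y-\theta_*)/v]-1\right).
\]
For $|y-\theta_*|\le1$ we therefore have $F(1,y)-F(1,\theta_*)\asymp(y-\theta_*)^2$, and also $-\partial_xF\asymp1$. For $|y-\theta_*|>1$, monotonicity gives an excess of at least $c$. The limits $y\to\pm\infty$ cover $\vec u=0$. \qed
\end{proof}

We call a time $\mu$ \textit{good} if $\ell^\mu\le\delta^2$, where the small constant $\delta$ is fixed in step (IV). At good times, $|\vec n-\vec e|\le\delta$ and $|\theta|\le\bar\theta+1$.

\medskip\noindent
{\bf (II) Expansion in recent examples.} We expand the prototypes in the presented vectors, a device familiar from the embedding strengths of perceptron theory \cite{engel}. A \textit{window} consists of the times $\mu_0,\ldots,\mu_0+5M$. Let $X$ be the matrix with the $15M$ columns $\vec\xi^j,\vec\nu_+^j,\vec\nu_-^j$, $\mu_0<j\le\mu_0+5M$. Let $\Pi$ project onto the orthogonal complement of $\vec B_\pm$ and $\vec w_\pm^{\mu_0}$.

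\begin{lemma}\label{matrix}
With probability at least $1-2\exp(-N/200)\ge1/2$,
\begin{equation}\label{typical}
c\sqrt N|\vec a|\le|\Pi X\vec a|\le|X\vec a|\le C\sqrt N|\vec a|\qquad\mbox{for all }\vec a\in\mathbb R^{15M}.
\end{equation}
\end{lemma}

\begin{proof}
For an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, the smallest singular value is at least $\sqrt{n_1}-\sqrt{n_2}-z$ and the largest is at most $\sqrt{n_1}+\sqrt{n_2}+z$. Each bound fails with probability at most $\exp(-z^2/2)$ \cite[Theorem II.13]{ds}. Given the past, $\Pi X/\sqrt v$ is standard Gaussian on a space of dimension at least $N-4$. Moreover, $X$ differs from a centered Gaussian matrix by a matrix of norm at most $\lambda\sqrt{5M}$. Take $z=\sqrt N/10$. \qed
\end{proof}

A window which satisfies (\ref{typical}) is called \textit{typical}. For the rest of this subsection, all times belong to one typical window.

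For $r\le t$, iteration of (\ref{update}) gives
\begin{equation}\label{expand}
\vec w_S^t=\beta_S^{rt}\,\vec w_S^r+X\vec a_S^{rt},\qquad
\beta_S^{rt}=\prod_{r<j\le t}g^j(1-s_S^j).
\end{equation}
For $r<j\le t$, the entries of $\vec a_S^{rt}$ belonging to $\vec\xi^j$ and $\vec\nu_S^j$ are $g^js_S^j\beta_S^{jt}$ and $\zeta_S^j\beta_S^{jt}$. Note that they do not depend on $r$. All other entries vanish. With $G^{rt}=\prod_{r<j\le t}g^j\in(0,1]$, a telescoping sum yields
\begin{equation}\label{tele}
G^{rt}-\beta_S^{rt}=\sum_{r<j\le t}G^{r,j-1}\,g^js_S^j\beta_S^{jt}=\vec h\cdot\vec a_S^{rt},\qquad |\vec h|^2\le t-r,
\end{equation}
where $\vec h$ does not depend on $S$.

We omit the superscript $rt$ when it is clear. Put $\beta=(\beta_++\beta_-)/2$, $b=\beta_+-\beta_-$, $\bar{\vec a}=(\vec a_++\vec a_-)/2$ and $\vec a=\vec a_+-\vec a_-$. Then
\begin{gather}
\vec u^t=\beta\vec u^r+b\,\vec m^r+X\vec a,\qquad
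\vec m^t=\beta\vec m^r+\tfrac b4\,\vec u^r+X\bar{\vec a},\label{um}\\
|b|\le\sqrt{t-r}\,|\vec a|,\qquad |G-\beta|\le\sqrt{t-r}\,|\bar{\vec a}|.\label{bb}
\end{gather}
If $r$ and $t$ are good, then
\begin{equation}\label{noise}
\sqrt N|\vec a|\le C|\vec u^t|\min\{\sqrt{\ell^t},\,|\vec n^t-\vec n^r|\},\qquad
\sqrt N|\bar{\vec a}|\le C|\vec m^t| .
\end{equation}
To see this, expand $|\vec u^t|(\vec n^t-\vec e)$, $|\vec u^t|(\vec n^t-\vec n^r)$ and $\vec m^t$ from time $\mu_0$. Their coefficients for the steps in $(r,t]$ are $\vec a$, $\vec a$ and $\bar{\vec a}$, respectively. Now apply $\Pi$ and (\ref{typical}).

In a WTA scheme, $\vec a_+$ and $\vec a_-$ have disjoint supports. Their contributions to $\vec u$ cannot cancel, and
\begin{equation}\label{disjoint}
|\vec a|^2=|\vec a_+|^2+|\vec a_-|^2=4|\bar{\vec a}|^2 .
\end{equation}

\medskip\noindent
{\bf (III) Shifts of the threshold.} For a good time $r$, let
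\[
Z^{rt}=\sum_{r<j\le t}\left[1+(\vec n^r\cdot\vec\xi^j)^2+(\vec n^r\cdot\vec\nu_+^j)^2+(\vec n^r\cdot\vec\nu_-^j)^2\right].
\]

\begin{lemma}\label{shift}
Let $r<t\le r+\tau$ be good times with squared prototype norms at most $Q$. Then
\begin{align}
(\theta^t-G\theta^r)^2&\le CQ\left(|\vec n^t-\vec n^r|^2+Z^{rt}/N\right)&&\mbox{for every scheme,}\label{shiftall}\\
(\theta^t-G\theta^r)^2&\le CQ\,N|\vec a^{rt}|^2/|\vec u^t|^2&&\mbox{for WTA schemes.}\label{shiftwta}
\end{align}
\end{lemma}

\begin{proof}
We have $|\vec m|\le\sqrt Q$ and $|\vec u|\le2\sqrt Q$ at both times, and
\[
\theta^t-G\theta^r=(\vec n^t-\vec n^r)\cdot\vec m^t+\vec n^r\cdot(\vec m^t-G\vec m^r).
\]
The first term has modulus at most $\sqrt Q|\vec n^t-\vec n^r|$. By (\ref{um}), the second equals $(\beta-G)\theta^r+\vec n^r\cdot X\bar{\vec a}+b|\vec u^r|/4$. By (\ref{bb}) and (\ref{noise}), its first two summands are bounded by $C\sqrt{Z^{rt}}|\bar{\vec a}|\le C\sqrt{QZ^{rt}/N}$. The last is bounded by $\sqrt{\tau Q}|\vec a|\le C\sqrt Q|\vec n^t-\vec n^r|$. This proves (\ref{shiftall}).

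For WTA schemes, (\ref{typical})--(\ref{tele}) and (\ref{disjoint}) give
\[
|\vec w_S^t-G\vec w_S^r|\le(C\sqrt N+\sqrt{\tau Q})\,|\vec a_S|\le C\sqrt N|\vec a| .
\]
Hence $|\vec m^t-G\vec m^r|\le C\sqrt{QN}|\vec a|/|\vec u^t|$ and $|\vec n^t-\vec n^r|\le2|\vec u^t-G\vec u^r|/|\vec u^t|\le C\sqrt N|\vec a|/|\vec u^t|$. This proves (\ref{shiftwta}). \qed
\end{proof}

\noindent
{\bf (IV) Persistence of noise.} A pair of good times $r\le t$ is \textit{persistent} if
\begin{equation}\label{pers}
\beta_S^{rt}\,|\vec u^r|\ge|\vec u^t|/2\qquad\mbox{for } S=\pm1 .
\end{equation}
Relative to the distance between the prototypes, whatever they contained at time $r$ then keeps at least half its weight at time $t$.

\begin{lemma}\label{persist}
There are constants $K$ and $\delta$ such that each of the following conditions makes a pair of good times $r\le t$ persistent:
\begin{enumerate}
\item[(a)] $|\vec u^r|\le2K(1+|\vec m^r|)$;
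\item[(b)] $|\vec u^r|\le2\sqrt Q$ and $\ell^t\le\delta^2/Q$;
\item[(c)] $|\vec u^t|\ge K|\vec m^t|$;
\item[(d)] the scheme is WTA and $|\vec u^t|\ge K$;
\item[(e)] the scheme is WTA and has no weight decay.
\end{enumerate}
Moreover, for WTA schemes and good $r\le t$, $|\vec u^r|\le K$ implies $|\vec u^t|\le2K$.
\end{lemma}

\begin{proof}
In this proof, constants do not depend on $K$ or $\delta$. We choose $K$ large and then $\delta$ so small that $K\delta$ is small. Write $U_r=|\vec u^r|$ and $U_t=|\vec u^t|$.

By (\ref{typical}), (\ref{bb}) and (\ref{noise}), both $|b|$ and $|X\vec a|$ are at most $C\sqrt{\ell^t}\,U_t\le C\delta U_t$. Multiply the first equation of (\ref{um}) by $\vec n^r$, and then insert the result into that equation. Since $|\vec n^t-\vec n^r|\le2\delta$, this gives
\begin{equation}\label{scale}
\beta U_r=(1+O(\delta))\,U_t,\qquad |b|\,|\vec m^r|\le C\delta U_t .
\end{equation}
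As $\beta_\pm=\beta\pm b/2$, it suffices to show $|b|U_r\le U_t/2$. In case (a) we have $|b|U_r\le CK\delta U_t$. In case (b) we have $|b|U_r\le C\delta U_t$.

Now suppose that (a) fails. Then $U_r>2K$ and $\beta|\vec m^r|\le CU_t/K$, so that
\[
\tfrac b4\,\vec u^r=\vec m^t-X\bar{\vec a}+O(U_t/K).
\]
In case (c), the right hand side is $O(U_t/K)$ by (\ref{typical}) and (\ref{noise}). For WTA schemes, (\ref{disjoint}) shows that $|X\bar{\vec a}|$ and $|G-\beta|$ are at most $C\delta U_t$. Multiplication by $\vec n^t$ then gives $|b|U_r\le C(1+\delta U_t+U_t/K)$, which settles (d). In case (e) we may thus assume $U_t<K$. But then $\beta\ge1-CK\delta$, and (\ref{scale}) contradicts $U_r>2K$.

Finally, let the scheme be WTA and $U_r\le K$. From $\beta\le1+C\delta U_t$ and (\ref{scale}) we get $(1-C\delta)U_t\le K+CK\delta U_t$, hence $U_t\le2K$. \qed
\end{proof}

\noindent
{\bf (V) Total rotation of the boundary.} The following bound takes the place of (\ref{disjoint}) when both prototypes may move.

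\begin{lemma}\label{rotation}
For every scheme and all good times $t_0<\ldots<t_J$,
\[
\sum_{i=1}^J|\vec n^{t_i}-\vec n^{t_{i-1}}|^2\le C+\frac CN\sum_{i=1}^JZ^{t_{i-1}t_i}.
\]
\end{lemma}

\begin{proof}
Cut the sequence just before its first time with $|\vec u|\le2K(1+|\vec m|)$, if there is one. The term across the cut is at most $4$. In each part, the first time forms a persistent pair with every later one, by Lemma \ref{persist}(c) before the cut and by Lemma \ref{persist}(a) after it. We may therefore assume that all pairs $(t_0,t_i)$ are persistent. Since the $\beta_S$ are multiplicative, all $\beta_S^{t_{i-1}t_i}$ are then positive.

Let $r=t_{i-1}$, $t=t_i$ and $\psi=|\vec n^t-\vec n^r|$. By (\ref{um}),
\[
|\vec u^t|\,(1-\psi^2/2)=\beta|\vec u^r|+b\,\theta^r+\vec n^r\cdot X\vec a .
\]
The last two terms are bounded by $C\sqrt{Z^{rt}}|\vec a|\le C|\vec u^t|\psi\sqrt{Z^{rt}/N}$. Hence
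\[
\sqrt{\beta_+\beta_-}\,\frac{|\vec u^r|}{|\vec u^t|}\le\beta\,\frac{|\vec u^r|}{|\vec u^t|}\le\exp\left(-\psi^2/4+CZ^{rt}/N\right).
\]
The product of the left hand sides over $i$ telescopes. It is at least $1/2$ because $(t_0,t_J)$ is persistent. Taking logarithms completes the proof. \qed
\end{proof}

\subsection{Measures of concept drift}\label{measures}

Our first measure is the accumulated squared increment of the class weight at lags up to $N/Q$,
\[
\cD(P)=\max_{1\le k\le\tau}\ \sum_{\mu=k}^P(p^\mu-p^{\mu-k})^2 .
\]
Weight decay contracts $\theta$ towards zero without changing $\vec n$. The second measure counts only the part of an increment which no such contraction can produce:
\[
d_k^\mu=\min_{0\le G\le1}|\theta_*^\mu-G\,\theta_*^{\mu-k}|,\qquad D_j=\sum_{\mu\in I_j}(d_k^\mu)^2 .
\]
Here $I_j=\{jM,\ldots,(j+1)M-1\}$ for $j\ge0$, and $d_k^\mu=0$ for $\mu<k$.

For the upper bounds we assume a \textit{stationary start}: $p^\mu$ is constant for $\mu\le N$, and $P_0\ge N$ examples are available at times $\mu\le0$. Let $\tilde{\vec e}$ be the normalized difference of their class means, or any unit vector if a class is missing. Let $\tilde\theta^\mu$ be the threshold (\ref{bayes}) evaluated at the frequency of $+1$ among the last $H\le N$ labels, clipped to $[p_0,1-p_0]$. Then
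\begin{equation}\label{est}
\E|\tilde{\vec e}-\vec e|^2\le\frac{CN}{P_0},\qquad
\E(\tilde\theta^\mu-\theta_*^\mu)^2\le\frac CH\Big[1+\sum_{0\le k<H}(p^\mu-p^{\mu-k})^2\Big].
\end{equation}
For the first bound, note that both classes have at least $p_0P_0/2$ examples except with probability $C/P_0$. The second is the decomposition into variance and squared bias.

\section{Results and Discussion}

We treat WTA training first, then joint updates, and finally the three drift scenarios of \cite{source}.

\subsection{Winner-takes-all training}

\begin{theorem}\label{lower}
Consider any drift and any WTA scheme. Outside an event of probability at most $C(P/N)\exp(-N/200)$, every run whose squared prototype norms are at most $Q$ up to time $P+N$ satisfies the following.
\begin{enumerate}
\item[(i)] Without weight decay, $\cR(P+N)\ge c\,\cD(P)$.
\item[(ii)] With arbitrary weight decay, and for every lag $k\le\tau$,
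\[
\cR(P+N)\ge c\sum_{0\le j\le P/M}\min\{D_j,\ D_{j+2}+\tau\}.
\]
\end{enumerate}
For $Q$-bounded WTA schemes, (i) and (ii) also hold for $\E\,\cR(P+N)$.
\end{theorem}

The first form needs no a priori bound on the norms, so it applies to LVQ1 as it stands.

\begin{proof}
For $j\le P/M$, consider the window which starts at $\mu_0=\max\{0,(j-1)M\}$. It contains $I_j,\ldots,I_{j+3}$ and ends before $P+N$. Let $\Lambda_j$ be the sum of $\ell^\mu$ over this window. Each time lies in at most seven windows, so Lemma \ref{loss} gives $\sum_j\Lambda_j\le C\cR(P+N)$.

Suppose that the window is typical. For $i\in\{j,j+2\}$, let $\bar t$ minimize $\ell$ over $I_{i+1}$, so that $M\ell^{\bar t}\le\Lambda_j$. We claim that
\begin{equation}\label{claim}
D_i\le C\Lambda_j
\end{equation}
unless $\bar t$ is good and some good $t\in I_i$ forms a non-persistent pair with it.

If $\bar t$ is not good, then $\Lambda_j\ge M\delta^2$, while $D_i\le CM$. Otherwise let $t\in I_i$ and $r=t-k\ge0$. If $r$ or $t$ is not good, then $(d_k^t)^2\le C(\ell^r+\ell^t)$, since $d_k^t$ is bounded. If both are good, then (\ref{shiftwta}), (\ref{disjoint}) and the persistence of $(t,\bar t)$ give
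\[
(d_k^t)^2\le(\theta_*^t-G^{rt}\theta_*^r)^2\le C(\ell^r+\ell^t)+\frac{CQN}{|\vec u^{\bar t}|^2}\sum_S\big|\beta_S^{t\bar t}\,\vec a_S^{rt}\big|^2 .
\]
The vector $\beta_S^{t\bar t}\vec a_S^{rt}$ consists of those entries of $\vec a_S^{\mu_0\bar t}$ which belong to the steps in $(r,t]$. Every step lies in at most $k$ of these intervals. Summing over $t$ and using (\ref{disjoint}) and (\ref{noise}), we obtain
\[
D_i\le C\Lambda_j+CQk\,\frac{N|\vec a^{\mu_0\bar t}|^2}{|\vec u^{\bar t}|^2}\le C\Lambda_j+CQk\,\ell^{\bar t}.
\]
Since $Qk\le N\le CM$, the claim follows.

Without weight decay, all good pairs are persistent by Lemma \ref{persist}(e), and $G^{rt}=1$. The same calculation then bounds the sum over $I_j$ of $(\theta_*^t-\theta_*^{t-k})^2\asymp(p^t-p^{t-k})^2$ by $C\Lambda_j$.

With weight decay, suppose that the exception occurs for $i=j$. By Lemma \ref{persist}(b) and (d), $\ell^{\bar t}>\delta^2/Q$ and $|\vec u^{\bar t}|<K$. The first inequality gives $\Lambda_j\ge c\tau$. By the second, all later good times of the window have $|\vec u|\le2K$. Lemma \ref{persist}(a) then excludes the exception for $i=j+2$, so $D_{j+2}\le C\Lambda_j$. In either case, $\min\{D_j,D_{j+2}+\tau\}\le C\Lambda_j$.

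Summation over $j$ and a union bound in Lemma \ref{matrix} prove (i) and (ii). For the expectations, use that each window is typical with probability at least $1/2$. \qed
\end{proof}

Part (i) is sharp for each individual drift with a stationary start, apart from the constant and the shift of the horizon by $N$ steps.

\begin{theorem}\label{upper}
There is a $Q$-bounded WTA scheme without weight decay or noise which, for every drift with a stationary start, satisfies
\[
\E\,\cR(P)\le C\,\cD(P)+CP\left(Q/N+N/P_0\right).
\]
It uses $\lambda,v,p_0$, but neither $\vec B_\pm$ nor the drift. If it is given $\vec e$ and the current class weight, the second term is absent.
\end{theorem}

The construction is an error feedback in the spirit of the randomized Kaczmarz method \cite{strohmer}, applied to the length and direction of one prototype.

\begin{proof}
\textit{The scheme.} Take $H=\tau$ and set
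\[
L=\sqrt Q/2,\qquad\omega=L^2/N\asymp1/\tau,\qquad q^\mu=\frac1\tau\sum_{0\le k<\tau}\tilde\theta^{\mu-k}.
\]
The prototype $\vec w_-=-L\tilde{\vec e}$ stays fixed. The other one starts at $(L+2q^0)\tilde{\vec e}$ and is steered towards $(L+2q^\mu)\tilde{\vec e}$. Before each step, write
\[
\vec w_+=\varrho\,\vec e_1,\qquad\tilde{\vec e}=\cos\varphi\,\vec e_1+\sin\varphi\,\vec e_2,
\]
with orthonormal $\vec e_1,\vec e_2$. We shall maintain
\begin{equation}\label{inv}
|\varrho-L|\le2\bar\theta+1,\qquad0\le\varphi\le1,
\end{equation}
which makes the scheme $Q$-bounded. Put $y=\varrho-L-2q$ and $\chi=|y|+\varphi\le C$. Let $\varsigma=\pm1$ be the sign of $y$, chosen arbitrarily at zero. With $A=4\bar\theta+8$, an example is \textit{accepted} if
\[
A\le\vec e_1\cdot\vec\xi\le A+1,\qquad1\le\varsigma\,\vec e_2\cdot\vec\xi\le2,\qquad|\vec\xi|^2\le3vN .
\]
In that case we use $s_+=\varsigma\kappa\chi L/N$, with a small constant $\kappa>0$. Otherwise nothing moves. Given the past, the first two conditions hold with probability at least $c$, and the third fails with probability $O(1/N)$. Thus acceptance has probability at least $c$.

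\textit{The classifier.} We have $\theta=(\varrho^2-L^2)/(2|\vec u|)$ and $(\varrho+L)\cos(\varphi/2)\le|\vec u|\le\varrho+L$. Hence $|\theta|\le2\bar\theta+1$ and $|\theta-q|\le C\chi$. The normal $\vec n$ lies on the arc between $\vec e_1$ and $\tilde{\vec e}$. An accepted example therefore has $\vec n\cdot\vec\xi\ge A/2-2>\theta$, so $\vec w_+$ is indeed the winner. Also,
\begin{equation}\label{lossup}
\ell\le C\left(\chi^2+(q-\theta_*)^2+|\tilde{\vec e}-\vec e|^2\right).
\end{equation}

\textit{One accepted step.} The displacement $\vec z=s_+(\vec\xi-\vec w_+)$ satisfies $|\vec z|^2\le C\kappa^2\omega\chi^2$. The radius changes by $s_+(\vec e_1\cdot\vec\xi-\varrho)+O(|\vec z|^2/L)$. For large $Q_0$ and small $\kappa$, this is a move in the direction $-\varsigma$ by an amount between $\kappa\omega\chi/2$ and $3\kappa\omega\chi/2\le\min\{1,\chi\}$. It preserves the first part of (\ref{inv}). The new deviation $y'$ from the old target obeys
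\[
|y'|\le\chi,\qquad y'^2\le y^2-\kappa\omega\chi|y|+C\kappa^2\omega\chi^2 .
\]
The function $\Psi=L^2(1-\cos\varphi)$ of $\vec w_+$ has gradient $-(L^2/\varrho)\sin\varphi\,\vec e_2$. Its Hessian has norm at most $C$ for $\varrho\ge L/2$. Since $\vec e_2\cdot\vec z\ge\kappa\chi L/N$, its new value satisfies
\[
\Psi'\le\Psi-\kappa\omega\chi\varphi/2+C\kappa^2\omega\chi^2 .
\]
For small $\kappa$, the angle thus decreases if $\varphi\ge1/2$. Otherwise it changes by at most $C|\vec z|/L<1/2$. This preserves the second part of (\ref{inv}). Adding the two estimates, we see that $V=y^2+\Psi$ drops by at least $\kappa\omega\chi^2/4$.

\textit{Summation.} The subsequent change $\Delta q$ of the target raises $V$ by at most $4\chi|\Delta q|+4(\Delta q)^2$. By Young's inequality,
\[
\E(V^\mu-V^{\mu-1})\le-c\,\omega\,\E(\chi^{\mu-1})^2+C\omega^{-1}\,\E(q^\mu-q^{\mu-1})^2 .
\]
We have $V^0=0\le V^P$ and $\tau(q^\mu-q^{\mu-1})=\tilde\theta^\mu-\tilde\theta^{\mu-\tau}$. Together with (\ref{est}), this yields
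\[
\sum_{\mu=0}^{P-1}\E(\chi^\mu)^2\le C\sum_{\mu=1}^P\E(\tilde\theta^\mu-\tilde\theta^{\mu-\tau})^2\le C\left(\cD(P)+P/\tau\right).
\]
By Jensen's inequality and (\ref{est}), $\sum_{0\le\mu<P}\E(q^\mu-\theta_*^\mu)^2$ obeys the same bound. Now use (\ref{lossup}) and Lemma \ref{loss}. If $\tilde{\vec e}=\vec e$ and $\tilde\theta=\theta_*$, the estimation terms do not arise. \qed
\end{proof}

\subsection{Joint updates of both prototypes}

If both prototypes take the same step, the noise cancels in $\vec u$ and accumulates only in $\vec m$. Nevertheless, rapid drift cannot be followed.

\begin{theorem}\label{all}
For every drift, every $Q$-bounded LVQ scheme and every $k\le\tau$,
\[
\E\,\cR(P+N)\ge c\sum_{\mu=k}^P(d_k^\mu)^2-CP\,\frac{kQ}N .
\]
\end{theorem}

\begin{proof}
We use the windows from the proof of Theorem \ref{lower}. Fix $j$ and a residue class modulo $k$. Let $t_0<\ldots<t_J$ be the good times of this class in the window, and put $Z=\sum_iZ^{t_{i-1}t_i}$, with $Z=0$ if there are fewer than two. The last good time of the class before a given step is known before that step. So the possible contribution of the step to $Z$ has conditional mean at most $1+3v+\lambda^2$, and $\E Z\le CN$.

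If $t-k$ and $t$ are good times of the class, they are consecutive in the sequence. If one of them is not good, then $(d_k^t)^2\le C(\ell^{t-k}+\ell^t)$. In a typical window, (\ref{shiftall}) and Lemma \ref{rotation} therefore give
\[
\sum_{t\in I_j}(d_k^t)^2\le C\sum_{t\text{ in the window}}\ell^t+CQ\,(1+Z/N),
\]
where both sums are restricted to the class. Sum over the $k$ classes and take expectations. As the window is typical with probability at least $1/2$, we get $D_j\le C\,\E\Lambda_j+CkQ$. It remains to sum over the $O(P/N)$ values $j\le P/M$. \qed
\end{proof}

Below a speed of order $Q/N$, on the other hand, the excess error per step can be made to vanish as $N/Q$ and $P_0/N$ grow.

\begin{theorem}\label{joint}
There are a constant $c_1>0$ and a $Q$-bounded scheme with $s_+=s_-$, without weight decay or noise, such that
\[
\E\,\cR(P)\le CP\left((Q/N)^{2/3}+N/P_0\right)
\]
for every drift with a stationary start and $|p^\mu-p^{\mu-1}|\le c_1Q/N$ for all $\mu$. The scheme uses $\lambda,v,p_0$, but neither $\vec B_\pm$ nor the drift.
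\end{theorem}

\begin{proof}
Take $H=\lceil(N/Q)^{2/3}\rceil$ and put $\varepsilon=|\tilde\theta-\theta_*|$. By (\ref{est}), $\E\varepsilon^2\le C(Q/N)^{2/3}$ at all times. Start from $\vec u=\tilde{\vec e}$ and $\vec m=\tilde\theta^0\tilde{\vec e}$. Before each step, let $\varsigma=\pm1$ be the sign of $\tilde\theta-\theta$. Accept the example if
\[
1\le\varsigma\,(\tilde{\vec e}\cdot\vec\xi-\theta)\le2,\qquad\vec m\cdot\vec\xi\le A'|\vec m|,\qquad|\vec\xi|^2\le3vN .
\]
In that case both prototypes use the step $s=\kappa Q/N$, with a small constant $\kappa\le1/2$.

An accepted step multiplies $\vec u$ by $1-s$, so $\vec n=\tilde{\vec e}$ at all times. It moves $\theta$ in the direction $\varsigma$ by an amount in $[s,2s]$, so $|\theta|\le\bar\theta+1$. For large constants $A'$ and $Q_0$, acceptance thus has conditional probability at least some $c_0>0$. If $|\vec m|^2\le Q/4$, the new midpoint has squared norm at most
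\[
(1-s)|\vec m|^2+s\left(A'\sqrt Q+3v\kappa Q\right)\le Q/4
\]
for small $\kappa$ and large $Q_0$. Hence the scheme is $Q$-bounded.

Choose $c_1$ such that $\theta_*$ changes by at most $c_0s/2$ per step. Then $y=\theta-\theta_*$ is bounded and changes by at most $3s$ per step. If $|y|>\varepsilon$, its conditional mean change is directed towards zero and has modulus at least $c_0s/2$. Taylor expansion of $|y|^3$ gives, whether or not $|y|>\varepsilon$,
\[
\E\left(|y^{\mu+1}|^3-|y^\mu|^3\right)\le-c\,s\,\E(y^\mu)^2+Cs\,\E(\varepsilon^\mu)^2+Cs^2 .
\]
We sum this and use $|y^0|=\varepsilon^0$ and $1/s\le CP$. The result is $\sum_{0\le\mu<P}\E(y^\mu)^2\le CP(Q/N)^{2/3}$. Lemma \ref{loss} and (\ref{est}) complete the proof. \qed
\end{proof}

\subsection{Three drift scenarios}

Following \cite{source}, let $p^\mu=p_+(\alpha)$ with $\alpha=\mu/N$ and a maximal class weight $p_{max}\in(1/2,1)$, and take $p_0=1-p_{max}$. The drift begins at some $\alpha_o\ge1$. We fix $Q$ and the scenario and let $N\to\infty$, with $P_0/N\to\infty$ in the upper bounds. \textit{Optimal} refers to $Q$-bounded schemes with arbitrary weight decay and noise as in (\ref{update}). Statements about orders apply to both the lower and the upper limit.

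\medskip\noindent
{\bf Linear increase of the bias}\\
Let $p_+$ rise linearly from $1/2$ to $p_{max}$ between $\alpha_o$ and $\alpha_o+T$, and stay constant afterwards.

\begin{corollary}
Up to any fixed time $\alpha\ge\alpha_o+T+2$, the optimal integrated excess error $\E\cR/N$ of WTA schemes is of order $\min\{1/Q,\,1/(Q^2T)\}$.
\end{corollary}

\begin{proof}
Take $k=\tau$. The Bayes threshold moves monotonically away from zero, so $d_k^\mu$ is its full increment and $\sum_\mu(d_k^\mu)^2\le C\tau$. The minimum in Theorem \ref{lower}(ii) is therefore at least $cD_j$. Both this bound and Theorem \ref{upper} give the order of $\int[p_+(\alpha)-p_+(\alpha-1/Q)]^2d\alpha$, which is as stated. \qed
\end{proof}

\noindent
{\bf Sudden change of the class bias}\\
Let $p_+$ switch from $p_{max}$ to $1-p_{max}$ at $\alpha_o$.

\begin{corollary}
Up to any fixed time $\alpha\ge\alpha_o+2$, the optimal integrated excess error $\E\cR/N$ of WTA schemes is of order $1/Q$.
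\end{corollary}

\begin{proof}
The threshold changes sign, so $d_\tau^\mu=\bar\theta$ at exactly $\tau$ times and $d_\tau^\mu=0$ otherwise. Theorem \ref{lower}(ii) gives $\E\cR\ge c\tau$. Theorem \ref{upper} matches this because $\cD\le\tau$. \qed
\end{proof}

One switch thus costs of the order of $N/Q$ additional mistakes, even if it is announced in advance. This agrees with the observation in \cite{source} that weight decay does not shorten the reaction. In fact, a mechanism which confines the prototypes to smaller norms can only raise the lower bound.

\medskip\noindent
{\bf Periodic time dependence}\\
Let $p_+=1/2+(p_{max}-1/2)\cos[2\pi(\alpha-\alpha_o)/T]$ for $\alpha\ge\alpha_o$, and $p_+=p_{max}$ before. We consider the mean excess error $\E\cR(P)/P$, with $P\to\infty$ taken before $N\to\infty$.

\begin{corollary}
The optimal mean excess error of WTA schemes is of order $\min\{1,(QT)^{-2}\}$. The optimum over all LVQ schemes is zero if $QT\ge C$, and of order one if $QT\le c$.
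\end{corollary}

\begin{proof}
The WTA upper bound is Theorem \ref{upper}. For the lower bound, take $k=\lfloor N\min\{1/Q,T/8\}\rfloor$. Then $d_k^\mu\le Ck/(NT)$ everywhere. Between $1/4$ and $7/16$ of each period, $|\theta_*|$ grows at a rate of at least $c/T$. Hence $d_k^\mu\ge ck/(NT)$ between $3/8$ and $7/16$ of the period.

If $T\ge10^{-3}$, then $D_j\le C\tau$. If $T<10^{-3}$, every late block $I_j$ contains several full periods, so $D_j\asymp D_{j+2}$. In both cases, Theorem \ref{lower}(ii) gives a mean excess of at least $c\,(k/(NT))^2$.

For $QT\ge C$, Theorem \ref{joint} applies. For $QT\le c$, use Theorem \ref{all} with $k=\lfloor NT/2\rfloor$. After the first period, $d_k^\mu=|\theta_*^\mu|+o(1)$ as $N\to\infty$. The mean excess is therefore at least a positive constant minus $CQT$. \qed
\end{proof}

For comparison, consider the linear classifier with normal $\tilde{\vec e}$ and a free threshold $\tilde\theta^\mu$, where $H=\lceil\sqrt N\rceil$. By (\ref{est}) and Lemma \ref{loss}, its limiting excess error is zero in all three scenarios and for every $T$.

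\section{Summary and Outlook}

In the two-cluster model with equal variances, the time scale on which two LVQ prototypes can follow a class bias is $N/Q$. Without weight decay, winner-takes-all training pays for every drift in proportion to its squared increments on this scale. In the three scenarios of \cite{source}, no learning rate schedule, modulation function, common weight decay or independent additive noise improves on the resulting orders. Joint updates remove the cost of slow drift, but they too fail for periods much shorter than $N/Q$. A separate threshold parameter avoids the limitation.

The constants have not been optimized. The theorems therefore give no numerical prediction for the particular learning curves in \cite{source}, and they do not exclude that weight decay improves a given algorithm. Our two constructions serve to show that the bounds are sharp. Both store an estimated direction outside the prototypes, and in the second one the prototypes approach each other geometrically.

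Several questions remain open. For arbitrary drift with weight decay, Theorem \ref{lower}(ii) has no matching upper bound. For joint updates, we have not determined the cost of a single switch or the precise critical value of $QT$. Unequal variances, class-specific weight decay and several prototypes per class lie outside the present analysis.

\end{document}
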